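# The Price of Bootstrapping: Minimax Temporal Difference Learning for Symmetric Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression and stochastic optimization, infinite-variance noise does not change the convergence exponent if the noise is symmetric. We prove that this principle fails in policy evaluation, and we determine exactly how much is lost. We work in the realizable linear model of Cayci and Eryilmaz, where rewards have finite moments of order $1+p$ for some $p\in(0,1)$. Their Robust TD learning reaches mean squared error $\varepsilon$ with $\mathcal O(\varepsilon^{-1/p})$ samples for full-rank features. If each reward is symmetric and independent of the next state given the current state, we show that the minimax sample complexity is of order $\varepsilon^{-\frac{7+p}{6+2p}}$, whereas $\varepsilon^{-1}$ suffices when the discount factor is zero. Resampling transitions never closes this gap. With $k$ independent next states per sample, the optimal order is $\varepsilon^{-1-\frac{1-p}{4k+2+2p}}$, and it is larger by $\varepsilon^{-1}$ without the full-rank assumption. A second reward per sample does close the gap. For small $\varepsilon$, our bounds also match in the effective horizon, the moment bound, the parameter norm and the minimum eigenvalue, under both iid and Markovian sampling. For $k=1$, the original Robust TD update attains the optimal exponent once its clipping radii are randomized.

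## 1 Introduction

Cayci and Eryilmaz [1] showed that temporal difference (TD) learning tolerates rewards of infinite variance if unusually large semi-gradients are discarded. Discarding them creates a bias, which has to be balanced against variability. For rewards with moments of order $1+p$, their sample complexities are $\mathcal O(\varepsilon^{-1/p})$ with full-rank features and $\mathcal O(\varepsilon^{-1-1/p})$ in general. Both exponents diverge as $p\to0$. Some divergence is unavoidable, since estimating a single mean already takes order $\varepsilon^{-(1+p)/(2p)}$ samples [2].

The hard distributions for mean estimation are very skewed, and the usual way around them is to assume symmetric noise. Clipping then creates no bias at the solution, and light-tailed rates return in regression [3] and, up to logarithms, in stochastic optimization [4]. This suggests a way to improve the results of [1]:

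> *How far can the rates of Robust TD learning be improved when the rewards are symmetric? Do the light-tailed rates return?*

We show that the improvement is large, but that no algorithm recovers the light-tailed rates. The obstacle is bootstrapping. A TD error contains transition noise as well as reward noise, and the transition noise need not be symmetric.

**Example 1 (Clipping bias under symmetric rewards).** Consider a state with a feature vector of unit norm. At the true value function, its TD error is $\delta=N+M$, where $N$ is the reward noise and $M$ is the centered discounted value of the next state. Let $M$ equal $-1$ with probability $2/3$ and $2$ with probability $1/3$. Independently, let $N$ equal $\pm b$ with probability $b^{-1-p}/2$ each and $0$ otherwise, where $b\ge2$ is the clipping radius. Then
$$\mathbb E\big[\delta\,\mathbb 1\{|\delta|\le b\}\big]=\frac{b^{-1-p}}2\Big(\frac23(b-1)+\frac13(2-b)\Big)=\frac{b^{-p}}6 .$$
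This is the same order of bias as without symmetry. We will see that randomizing the radius reduces it to $\mathcal O(b^{-3-p})$, and that the resulting rate is optimal among all estimators.

### 1.1 Applications

**Application (1): Financial returns.** Symmetric stable laws are a classical model of price changes [5]. The scale and tails of the noise vary with the market state, and a rich state is seldom visited twice. The learner therefore sees one reward and one transition per state.

**Application (2): Evaluation with a transition simulator.** The dynamics of a system can often be simulated even when its rewards are available only from logs. One can then draw several next states for each logged reward. Two draws remove the bias of residual-gradient methods [6], so it is natural to ask how many remove the cost of heavy tails.

### 1.2 Main contributions

- **A lower bound caused by bootstrapping.** For every discount factor $\gamma\in(0,1)$ and every fixed number $k$ of next states per sample, symmetric heavy tails cost a power of $1/\varepsilon$. This holds already with two perfectly conditioned features (Theorem 1).
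- **Matching upper bounds.** A TD update built from Padé coefficients matches the lower bound for every $k$ (Theorem 2). For $k=1$, the update of [1] with random radii has the optimal exponent. The penalty disappears if $\gamma=0$ or if each sample contains two rewards (Theorem 3).
- **Natural actor-critic.** For symmetric rewards, random radii reduce the exponent $4+2/p$ of [1] to less than $19/3$, in expectation (Theorem 4).

The table gives the exponent of $1/\varepsilon$ in the sample complexity. The three middle rows are exact minimax exponents.

| Rewards and data | Full rank | No rank assumption |
|---|---|---|
| No symmetry, upper bounds of [1] | $\frac1p$ | $1+\frac1p$ |
| Symmetric, possibly dependent on the next state | $\frac{3+p}{2+2p}$ | $\frac{5+3p}{2+2p}$ |
| Symmetric, one independent next state | $\frac{7+p}{6+2p}$ | $\frac{13+3p}{6+2p}$ |
| Symmetric, $k$ independent next states | $1+\frac{1-p}{4k+2+2p}$ | $2+\frac{1-p}{4k+2+2p}$ |
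| Symmetric, $\gamma=0$ or two rewards, upper bounds | $1$ | $2$ |

### 1.3 Related Work

**Temporal difference learning.** Our drift analysis follows [1, 7, 8], with the weighted averaging of [9]. Minimax lower bounds for linear policy evaluation with bounded rewards appear in [10]. Later work on robust policy evaluation treats inference with a smoothed Huber loss [11], offline learning [12] and adversarial corruption [13]. To our knowledge, neither a lower bound of the present kind nor an improved rate was known for symmetric rewards.

**Heavy tails and symmetry.** Without symmetry, the optimal exponent in finite-dimensional linear regression is the mean-estimation exponent $(1+p)/(2p)$ [14]. With symmetry, Huber regression with a constant threshold attains light-tailed rates [3]. The closest work in optimization is that of Puchkin et al. [4]. For strongly convex problems they obtain $\tilde{\mathcal O}(\varepsilon^{-1})$ under symmetric noise, and $\tilde{\mathcal O}(\varepsilon^{-2})$ when the noise density has a lighter-tailed antisymmetric part. They also use random smoothing to control the bias. Further upper bounds for nearly symmetric noise are given in [15, 16]. The medians used in [4] require repeated draws from one noise law, which a large state space does not provide.

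**Techniques.** Hiding information in states that are never revisited is a known device in reinforcement learning lower bounds [17, 18]. It is related to the incidental parameter problem [19]. Constructing hard mixtures by convex duality is also an established method [20], as is Assouad's hypercube argument [21]. Our upper bound uses the classical Hermite–Obreshkov quadrature formula [22]. The main new ingredient is a stability inequality for nearly antisymmetric functions on a lattice strip (Lemma 3), which shows that this formula gives the best possible bias reduction.

### 1.4 Notation

We write $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$ and $[n]=\{1,\dots,n\}$. The map $\Pi$ is the Euclidean projection onto the ball $B_2(0,\rho)$. Throughout,
$$p\in(0,1),\qquad u_0\ge1,\qquad\rho\ge1,\qquad\lambda\in[0,1/2],$$
with the convention $1/0=\infty$.

The positive constants $c,C$ may change from line to line. They depend only on $k$, $p$ and the cutoff fixed in Section 2.2. "Sufficiently small $\varepsilon$" refers to a threshold that may also depend on $u_0,\rho,\gamma$ and, for Markovian upper bounds, on the mixing constants. It never depends on $\lambda$, the dimension or the number of states.

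## 2 Value Prediction under Symmetric Heavy Tails

### 2.1 Value Prediction Problem

Consider a Markov reward process on a finite, arbitrarily large state space $\mathbb X$. It has transition kernel $\mathcal P$, stationary distribution $\mu$, mean reward $r$ and discount factor $\gamma\in[0,1)$. Its value function is the solution of $\mathcal V=r+\gamma\mathcal P\mathcal V$.

The learner knows features $\Phi:\mathbb X\to\mathbb R^d$ with $\|\Phi(x)\|_2\le1$, and we write $f_\Theta=\langle\Theta,\Phi\rangle$. The goal is an estimate $\hat\Theta$ with $\mathbb E\|f_{\hat\Theta}-\mathcal V\|_\mu^2\le\varepsilon$.

We index the observation models by an integer $k\ge0$.

- In **model $k\ge1$**, a sample is $(X_t,R_t,X'_{t,1},\dots,X'_{t,k})$. Given $X_t$, the reward $R_t$ and the next states $X'_{t,l}\sim\mathcal P(X_t,\cdot)$ are mutually independent.
- In **model $0$**, a sample is $(X_t,R_t,X'_{t,1})$. The reward and the next state may be dependent given $X_t$.

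Models $0$ and $1$ both use ordinary TD data. In every model, the conditional law of sample $t$ given $X_t$ and the past depends only on $X_t$.

### 2.2 TD Learning Algorithms

Fix a random variable $U$ with a $C^\infty(\mathbb R)$ density supported in $[1,2]$, and define
$$\psi_b(z)=z\,\mathbb P(bU\ge|z|).$$
This function is smooth and odd. It equals $z$ on $[-b,b]$, vanishes outside $[-2b,2b]$, and satisfies $\|\psi_b^{(j)}\|_\infty=b^{1-j}\|\psi_1^{(j)}\|_\infty$.

All our algorithms start from $\Theta(1)=0$, iterate
$$\Theta(t+1)=\Pi\big\{\Theta(t)+\eta_t\,\Gamma_t(\Theta(t))\,\Phi(X_t)\big\},\tag{1}$$
and return a weighted average $\bar\Theta(T)$ of the iterates. They differ in the scalar $\Gamma_t$. Let $D_{t,l}=\gamma f_\Theta(X'_{t,l})-f_\Theta(X_t)$, so that the usual TD error is $\delta_t=R_t+D_{t,1}$.

**Robust TD with random radii.** With independent copies $U_t$ of $U$, set
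$$\Gamma_t=\delta_t\,\mathbb 1\{\|\delta_t\Phi(X_t)\|_2\le bU_t\}.\tag{2}$$
This is the update of [1, Algorithm 1] with radii $b_t=bU_t$.

**Padé TD.** In model $0$, set $\Gamma_t=\psi_b(R_t)+D_{t,1}$. In model $k\ge1$, set
$$\Gamma_t=\sum_{j=0}^kc_j\,\psi_b^{(j)}(R_t)\prod_{l=1}^jD_{t,l},\qquad c_j=\frac{2^j\,(2k-j)!\,k!}{(2k)!\,j!\,(k-j)!}.\tag{3}$$
The polynomial $\sum_jc_jz^j$ is the numerator of the diagonal Padé approximant of $e^{2z}$. Since $c_0=c_1=1$, we have $\Gamma_t=\delta_t$ whenever $|R_t|\le b$.

### 2.3 Finite-Time Lower and Upper Bounds

The first two assumptions are those of [1]. The third is the additional structure studied here.

**Assumption 1 (Reward process).**

1. The chain is irreducible and aperiodic, and $\max_x\|\mathcal P^t(x,\cdot)-\mu\|_{\mathsf{TV}}\le m\zeta^t$ for some $m>0$, $\zeta\in(0,1)$ and all $t$.
2. For all $x$, we have $\mathbb E[|R_t|^{1+p}\mid X_t=x]\le u_0$ and $|r(x)|\le1$.
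3. We have $\mathcal V=f_{\Theta^\star}$ for some $\Theta^\star\in B_2(0,\rho)$.
4. The matrix $\Lambda=\sum_x\mu(x)\Phi(x)\Phi(x)^\top$ satisfies $\Lambda\succeq\lambda I$. Taking $\lambda=0$ removes this condition.

**Assumption 2 (Sampling).** Either (a) $X_t\overset{iid}\sim\mu$, or (b) $X_1\sim\mu$ and $X_{t+1}=X'_{t,1}$.

**Assumption 3 (Symmetry).** Given $X_t=x$, the noise $N=R_t-r(x)$ has the same law as $-N$. This law is unknown and may depend on $x$.

The following lemma gives the bias–variance tradeoff of the two updates. Let $\mathcal B_\Theta=r+\gamma\mathcal Pf_\Theta-f_\Theta$ be the Bellman residual, and let $q_b=u_0b^{-1-p}$. We write $\mathbb E_x$ for expectation given $X_t=x$.

**Lemma 1 (Bias and variability).** *Suppose Assumptions 1 and 3 hold. Let $b\ge8\rho$ and $\Theta\in B_2(0,\rho)$. Padé TD in model $k\ge0$ satisfies*
$$|\mathbb E_x\Gamma_t-\mathcal B_\Theta(x)|\le Cq_b\big(|\mathcal B_\Theta(x)|+b^{-2k}\big).$$
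*Update (2) in model $1$ satisfies the same bound with $\rho^3b^{-2}$ in place of $b^{-2k}$. In both cases,*
$$\mathbb E_x\|\Gamma_t\Phi(x)\|_2^2\le C(u_0b^{1-p}+\rho^2).$$

*Proof.* Fix $x$, and write $r=r(x)$ and $\mathcal B=\mathcal B_\Theta(x)$. By symmetry, $\varphi(s)=\mathbb E_x\psi_b(N+s)$ is odd. For $|s|\le3\rho$, the event $|N+s|>b$ implies $|R_t|>b/2$, so it has probability at most $4q_b$. Hence, for $|s|\le3\rho$,
$$|\varphi'(s)-1|\le Cq_b,\qquad|\varphi^{(j)}(s)|\le Cq_bb^{1-j}\quad(2\le j\le2k+1).\tag{4}$$
In model $0$ the bias is $\varphi(r)-r$, whose absolute value is at most $Cq_b$.

In model $k\ge1$, conditional independence gives
$$\mathbb E_x\Gamma_t=h(\mathcal B-r),\qquad h(y)=\sum_{j=0}^kc_j\varphi^{(j)}(r)y^j .$$
By (4), $|h'(y)-1|\le Cq_b$ on $[-2\rho,2\rho]$, and this interval contains both $\mathcal B-r$ and $-r$. It therefore suffices to bound $h(-r)$.

Let $P(s)=(s^2-r^2)^k/(2k)!$. Its derivatives of order less than $k$ vanish at $\pm r$, and Leibniz's rule gives $P^{(2k-j)}(\pm r)=c_j(\pm r)^j$ for $0\le j\le k$. Repeated integration by parts yields the Hermite–Obreshkov formula
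$$\int_{-r}^rP(s)\varphi^{(2k+1)}(s)\,ds=\sum_{j=0}^kc_j\big[(-r)^j\varphi^{(j)}(r)-r^j\varphi^{(j)}(-r)\big].$$
Since $\varphi$ is odd, the right side equals $2h(-r)$. Thus $|h(-r)|\le Cq_bb^{-2k}$ by (4).

Now consider (2). If $\Phi(x)=0$, nothing is clipped and there is no bias. Otherwise define $\varphi$ with $b/\|\Phi(x)\|_2\ge b$ in place of $b$, which preserves (4). Averaging over $U_t$ and $N$ gives $\mathbb E_x\Gamma_t=\mathbb E_x\varphi(M)$, where $M=r+D_{t,1}$. We have $|M|\le3\rho$ and $\mathbb E_xM=\mathcal B$. Since $\varphi(0)=\varphi''(0)=0$,
$$|\varphi(M)-\varphi'(0)M|\le Cq_b\rho^3b^{-2},$$
and the bias bound follows.

Finally, each update satisfies $\|\Gamma_t\Phi(x)\|_2\le\min\{|R_t|,2b\}+C\rho$. The second-moment bound follows from $\min\{|R_t|,2b\}^2\le(2b)^{1-p}|R_t|^{1+p}$. ∎

To state the main results, define
$$\nu_k=\frac{1-p}{2k+1+p},\qquad d_\varepsilon=\min\Big\{\frac{\rho^2}\varepsilon,\frac1\lambda\Big\},\qquad\mathfrak T_k(\varepsilon)=\frac{d_\varepsilon\,u_0}{(1-\gamma)^2\varepsilon}\Big(\frac{u_0}{(1-\gamma)\sqrt\varepsilon}\Big)^{\nu_k}.$$

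**Theorem 1 (Lower bound).** *Fix $k\ge0$, $\gamma\in(0,1)$ and either sampling scheme in Assumption 2. Let $\varepsilon$ be sufficiently small, and let $T\le c\,\gamma^3\,\mathfrak T_k(\varepsilon)$. Then there are a finite state space and a feature map with the following property. For every possibly randomized estimator $\hat\Theta$ based on $T$ samples in model $k$, some reward process satisfying Assumptions 1 and 3 has*
$$\mathbb E\|f_{\hat\Theta}-\mathcal V\|_\mu^2>\varepsilon .$$
*The hard processes have mixing constants $m=1/\gamma$ and $\zeta=\gamma$. For $\lambda=1/2$, they have $d=2$ and $\Lambda=I/2$.*

**Theorem 2 (Matching upper bound).** *Fix $k\ge0$, and suppose Assumptions 1–3 hold with either sampling scheme. For sufficiently small $\varepsilon$, Padé TD achieves*
$$\mathbb E\|f_{\bar\Theta(T)}-\mathcal V\|_\mu^2\le\varepsilon\qquad\text{for all }T\ge C\,\mathfrak T_k(\varepsilon).$$

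The radii, step-sizes and averaging weights for Theorems 2 and 3 are specified in Appendix B.

**Remark 1 (Minimax rates).** For $\gamma\ge1/2$, the two theorems match up to a factor depending only on $k$ and $p$. In model $1$, the minimax mean squared error is therefore of order
$$T^{-\frac{6+2p}{7+p}}\ \text{ for fixed }\lambda>0,\qquad T^{-\frac{6+2p}{13+3p}}\ \text{ for }\lambda=0.$$
At $p=0.2$, for example, the full-rank sample complexity is $\varepsilon^{-9/8}$. The bound of [1] is $\varepsilon^{-5}$, and $\varepsilon^{-3}$ is necessary without symmetry.

**Remark 2 (The hard instances).** The instances have $\mathcal O(dT^2)$ states, which is polynomial in $1/\varepsilon$. Their reward laws have atoms, but this is not essential. Adding an independent standard Gaussian to each reward preserves symmetry, increases $u_0$ by a factor of at most $4$, and cannot help the learner. The same lower-bound exponents thus hold for smooth, everywhere positive noise densities.

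**Theorem 3 (Random radii, and when the penalty disappears).** *Suppose Assumptions 1–3 hold and $\varepsilon$ is sufficiently small.*

**a)** *In model $1$, Robust TD with random radii reaches expected error $\varepsilon$ with $C\rho^{3\nu_1}\mathfrak T_1(\varepsilon)$ samples, under either sampling scheme.*

**b)** *If $\gamma=0$, it needs only $\mathcal O(d_\varepsilon/\varepsilon)$ iid samples.*

**c)** *Let $\gamma\in(0,1)$, and suppose each sample in model $1$ also contains a second, conditionally independent copy of the reward. Then an update of the form (1) needs only $\mathcal O(d_\varepsilon/\varepsilon)$ iid samples.*

*The constants in (b) and (c) depend only on $p,u_0,\rho,\gamma$.*

We now outline the lower bound. The full proof is in Appendix A.

*Proof sketch of Theorem 1.* Each state has a hidden type $Z$. The type shifts the center of the reward, and it shifts the expected value of the next state in the opposite direction. These shifts cancel in the Bellman equation, so the value function remains linear in features that ignore $Z$. This is where $\gamma>0$ is used.

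If no state is seen twice, the learner observes only a mixture over types. The sign of a small value offset is then hard to learn if this mixture is nearly invariant under reflection. By convex duality, such a mixture exists unless some test function is sensitive to the offset, small in the tails, and nearly unbiased for every symmetric law.

With $k$ next states, the conditional mean of a test function is a polynomial of degree at most $k$ in the type. We show that near-unbiasedness forces it to be close to a polynomial in the reward as well. A polynomial that is small on a long interval has small derivatives near the origin, so the test function cannot be sensitive to the offset. The quantitative form of this argument gives the same power $2k$ as Lemma 1.

## 3 Natural Actor-Critic under Symmetric Heavy Tails

Consider a finite Markov decision process with action set $\mathbb A$ and a fixed initial distribution. Let $\mathcal V^\pi$ be the expected discounted return of a policy $\pi$. Let $\pi^\star$ be an optimal policy, with normalized discounted state occupancy $\mathsf d^\star$. Write $\mu^\pi$ for the stationary state-action distribution of $\pi$.

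The natural actor-critic (NAC) method of [1] starts from the uniform policy $\pi_1$. In round $i\le K$, it estimates the action-value function $\mathcal Q^{\pi_i}$ from $T$ fresh iid samples. With the estimate $\hat Q_i$, it sets
$$\pi_{i+1}(a|s)\propto\pi_i(a|s)\exp\big(\alpha\hat Q_i(s,a)\big),\qquad\alpha=\frac{\sqrt{\log|\mathbb A|}}{\rho\sqrt K}.$$
We use Robust TD with random radii as the critic.

**Theorem 4 (NAC with random radii).** *Suppose that, almost surely, the state-action process of each $\pi_i$ satisfies Assumptions 1 and 3 in model $1$, with $\lambda=0$. Assume also the concentrability condition of [1],*
$$\mathsf d^\star(s)\pi^\star(a|s)\le C_{\mathsf{conc}}\,\mu^{\pi_i}(s,a)\quad\text{for all }s,a,i.$$
*Then $\frac1K\sum_{i=1}^K\mathbb E[\mathcal V^{\pi^\star}-\mathcal V^{\pi_i}]\le\varepsilon$ is achieved with $KT=\mathcal O\big(\varepsilon^{-6-\frac{1-p}{3+p}}\big)$ samples.*

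**Remark 3.** The exponent stays below $19/3$ as $p\to0$. This guarantee is in expectation, whereas that of [1] holds with high probability. We do not claim that it is optimal for policy optimization.

## 4 Conclusion

Symmetry removes most of the cost of heavy-tailed rewards in policy evaluation. Bootstrapping leaves an unavoidable factor $\varepsilon^{-(1-p)/(4k+2+2p)}$ in the sample complexity. No fixed number of transition samples removes this factor, while one additional reward sample does. The optimal dependence on the confidence level and on the number of states remains open.

## References

1. S. Cayci and A. Eryilmaz. Provably robust temporal difference learning for heavy-tailed rewards. arXiv:2306.11455, 2023.
2. L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.
3. J. Fan, Y. Gu and W.-X. Zhou. How do noise tails impact on deep ReLU networks? arXiv:2203.10418, 2022.
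4. N. Puchkin, E. Gorbunov, N. Kutuzov and A. Gasnikov. Breaking the heavy-tailed noise barrier in stochastic optimization problems. *AISTATS*, 2024.
5. B. Mandelbrot. The variation of certain speculative prices. *Journal of Business*, 1963.
6. L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.
7. J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.
8. J. Bhandari, D. Russo and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.
9. S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
10. G. Li, W. Wu, Y. Chi, C. Ma, A. Rinaldo and Y. Wei. High-probability sample complexities for policy evaluation with linear function approximation. arXiv:2305.19001, 2023.
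11. W. Liu, J. Tu, X. Chen and Y. Zhang. Online estimation and inference for robust policy evaluation in reinforcement learning. arXiv:2310.02581, 2023.
12. J. Zhu, R. Wan, Z. Qi, S. Luo and C. Shi. Robust offline reinforcement learning with heavy-tailed rewards. arXiv:2310.18715, 2023.
13. S. Maity and A. Mitra. Adversarially-robust TD learning with Markovian data: finite-time rates and fundamental limits. arXiv:2502.04662, 2025.
14. A. Tajdini, J. C. H. Lee, J. Scarlett and K. Jamieson. Optimal linear regression without a variance. arXiv:2611.27983, 2026.
15. A. Armacki, S. Yu, P. Sharma, G. Joshi, D. Bajovic, D. Jakovetic and S. Kar. Nonlinear stochastic gradient descent and heavy-tailed noise: a unified framework and high-probability guarantees. arXiv:2410.13954, 2024.
16. C. He. Bias-variance trade-off for clipped stochastic first-order methods: from bounded variance to infinite mean. arXiv:2512.14686, 2025.
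17. J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.
18. D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*, 2022.
19. J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
20. Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
21. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
22. E. Hairer, S. Nørsett and G. Wanner. *Solving Ordinary Differential Equations I*. Springer, 1993.
23. S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
24. A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR*, 2021.

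## A Proofs for the Lower Bound

The construction rests on a distribution that is nearly invariant under reflection. In the lemma below, $Z$ is the hidden type, $W$ will determine the reward, and each $Y_l$ will determine a feature of a next state.

**Lemma 2 (A nearly reflection-invariant mixture).** *Fix $k\ge0$. For every $\Delta>0$ below a threshold depending on $k,p,u_0$, there is a random vector $(Z,W,Y)$ with the following properties. The variable $Z$ takes at most $C$ values, all in $[-1/4,1/4]$, and $Y\in\{\pm1\}^{\max\{k,1\}}$. Moreover:*

1. *Given $Z$, the variable $W-Z$ is symmetric, and $\mathbb E[|W|^{1+p}\mid Z]\le u_0$.*
2. *For every $l$, $\mathbb E[Y_l\mid Z]=Z+\Delta$ and $\mathbb EY_l=0$. If $k\ge1$, then $W,Y_1,\dots,Y_k$ are independent given $Z$.*
3. *The divergence $\kappa=\mathsf{KL}\big(\mathrm{Law}(W,Y)\,\|\,\mathrm{Law}(-W,-Y)\big)$ satisfies*
$$\kappa\le C\,\frac{\Delta^2}{u_0}\Big(\frac\Delta{u_0}\Big)^{\nu_k}.$$

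We first prove the stability inequality, then Lemma 2, and then Theorem 1.

### A.1 A stability inequality

Let $k\ge1$ and $L=k+1$. For an integer $B$ that is sufficiently large in terms of $k$, define
$$S=\{(w,v)\in\mathbb Z^2:|w|,|v|\le B,\ |w+v|\le L\},\qquad S_0=\{(w,v)\in S:|w-v|\le1\}.$$
Both sets are invariant under $(w,v)\mapsto(v,w)$ and under $(w,v)\mapsto(-w,-v)$. Each row of $S$ has at most $2L+1$ points, and $cB\le|S|\le CB$. The set $S_0$ meets every line $w+v=s$ with integer $|s|\le L$, and its points satisfy $|w|,|v|\le L$. We write $\|g\|_S=\sum_{(w,v)\in S}|g(w,v)|$.

**Lemma 3 (Stability).** *For each integer $|w|\le B$, let $g(w,\cdot)$ be a real polynomial of degree at most $k$. Put*
$$E(w,v)=g(w,v)+g(v,w),\qquad\mathcal M=B^{2k-1}\|E\|_S+B^{-2}\|g\|_S .$$
*Then $|\partial_vg(w,v)|\le C\mathcal M$ for all integers $|w|\le L$ and all real $|v|\le L+1$.*

*Proof.* **Step 1: $g$ is close to a polynomial in both variables.** Let $\beta_i=(-1)^{k+1-i}\binom{k+1}i$. For integers $-L\le t\le B-L$, define the $(k+1)$-st forward difference
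$$e_t(v)=\sum_{i=0}^{k+1}\beta_i\,g(t+i,v).$$
This is a polynomial of degree at most $k$ in $v$.

Take $v=-t-l$ with $l\in\{0,\dots,k\}$. Then every point $(t+i,v)$ lies in $S$. Also $\sum_i\beta_ig(v,t+i)=0$, because $g(v,\cdot)$ has degree at most $k$. Hence
$$e_t(-t-l)=\sum_{i=0}^{k+1}\beta_i\,E(t+i,-t-l).$$
Set $\epsilon_t=\max_l|e_t(-t-l)|$. Each point of $S$ occurs in these sums for at most $k+2$ values of $t$, so $\sum_t\epsilon_t\le C\|E\|_S$. Lagrange interpolation at the $k+1$ nodes $-t-l$ gives
$$|e_t(v)|\le C\epsilon_t(1+|t+v|)^k\qquad(v\in\mathbb R).$$

Newton's forward difference formula with base point $-L$ states that, for integers $-L\le w\le B$,
$$g(w,v)=G(w,v)+\sum_{t=-L}^{w-k-1}\binom{w-t-1}k\,e_t(v).$$
Here $G(\cdot,v)$ is the polynomial of degree at most $k$ that interpolates $g(\cdot,v)$ at $-L,\dots,-L+k$. Thus $G$ has degree at most $k$ in each variable. In the sum, $|t+v|\le w+L+|w+v|$. It follows that
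$$|g(w,v)-G(w,v)|\le C(1+|w|)^{2k}\|E\|_S\quad\text{if }-L\le w\le B\text{ and }|w+v|\le2L+1.\tag{5}$$

**Step 2: the coefficients along the strip are small.** Write
$$G(w,v)=\sum_{i=0}^{2k}G_i(w+v)\,(w-v)^i,$$
where each $G_i$ is a polynomial of degree at most $2k$. Fix an integer $|s|\le L$. The points $(w,s-w)$ with $0\le w\le B-L$ belong to $S$, so (5) gives
$$\frac1B\sum_{w=0}^{B-L}\Big|\sum_{i=0}^{2k}G_i(s)B^i\Big(\frac{2w-s}B\Big)^i\Big|\le\frac{\|g\|_S}B+CB^{2k}\|E\|_S\le CB\mathcal M .$$
The numbers $(2w-s)/B$ form a grid of mesh $2/B$ that covers $[1/2,1]$.

Consider the polynomials of degree at most $2k$ whose largest coefficient has modulus $1$. They are uniformly Lipschitz on $[1/2,1]$, and by compactness their $L^1[1/2,1]$ norms are bounded away from zero. So for large $B$, the left side above is at least $c\max_i|G_i(s)|B^i$.

Consequently $|G_i(s)|\le C\mathcal M$ for every $i\ge1$. This holds at $2L+1>2k$ integers $s$. By interpolation, all coefficients of $G_1,\dots,G_{2k}$ are at most $C\mathcal M$ in absolute value.

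**Step 3: the remaining coefficients are small.** For an integer $|s|\le L$, choose $(w,v)\in S_0$ with $w+v=s$. Step 2 gives
$$|G(w,v)+G(v,w)-2G_0(s)|\le C\mathcal M.$$
By (5) and $\|E\|_S\le\mathcal M$,
$$|G(w,v)+G(v,w)|\le|E(w,v)|+C\|E\|_S\le C\mathcal M .$$
Thus $|G_0(s)|\le C\mathcal M$, and interpolation bounds the coefficients of $G_0$ as well.

All coefficients of $G$ are now bounded by $C\mathcal M$. By (5), $|g(w,v)|\le C\mathcal M$ for integers $|w|\le L$ and real $|v|\le L+1$. Since $g(w,\cdot)$ has degree at most $k$, its derivative obeys the same bound with a larger constant. ∎

### A.2 Proof of Lemma 2

**The case $k=0$.** Let $q=4\Delta$ and $B=(u_0/(8q))^{1/(1+p)}$. For small $\Delta$, we have $q<1$ and $B\ge1$. Define the law as a mixture of two components.

- With probability $1-q$, draw $Z$ uniformly from $\{\pm1/4\}$, set $W=Z$, and draw $Y_1$ with mean $(1+q)Z$.
- With probability $q$, set $Z=-1/4$. Independently draw $W\sim\mathcal N(-1/4,B^2)$ and a uniform sign $Y_1$.

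Given $Z$, the noise $W-Z$ is symmetric, and $\mathbb E[|W|^{1+p}\mid Z]\le\frac14+4qB^{1+p}\le u_0$. Also $\mathbb EY_1=0$, and
$$\mathbb E[Y_1\mid Z=\tfrac14]=\tfrac14+\Delta,\qquad\mathbb E[Y_1\mid Z=-\tfrac14]=-\frac{1+q}4\cdot\frac{1-q}{1+q}=-\tfrac14+\Delta .$$
The first component is invariant under reflection and singular with respect to the second. Therefore
$$\kappa=q\,\mathsf{KL}\big(\mathcal N(-\tfrac14,B^2)\,\|\,\mathcal N(\tfrac14,B^2)\big)=\frac q{8B^2}\le C\Delta\Big(\frac\Delta{u_0}\Big)^{2/(1+p)}.$$
This is property 3, since $2/(1+p)=1+\nu_0$.

**The case $k\ge1$.** Let $c_\star>0$ be a small constant, to be chosen in Step 3. Set
$$B=\Big\lfloor(c_\star u_0/\Delta)^{\frac1{2k+1+p}}\Big\rfloor,\qquad q=\frac{u_0B^{-1-p}}{4|S_0|}.$$
For small $\Delta$, Lemma 3 applies and $4L\Delta\le1$. Since $p>0$, we also have $q\le1/B\le1/2$.

Let $z(w,v)=(w+v)/(4L)$. For $y\in\{\pm1\}^k$, let $Q_a(y)=\prod_{l=1}^k\frac{1+ay_l}2$. Put $\Omega=\{-B,\dots,B\}\times\{\pm1\}^k$. For $H:S\to\mathbb R$, define a function on $\Omega$ by
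$$(\mathsf K_aH)(w,y)=\sum_{v:(w,v)\in S}H(w,v)\,Q_{z(w,v)+a}(y).$$
We call $H$ symmetric if $H(w,v)=H(v,w)$. Let $\mathsf U$ and $\mathsf U_0$ be the uniform distributions on $S$ and $S_0$.

**Step 1: cancelling the shift by duality.** Let $\xi=(1-q)(\mathsf K_\Delta-\mathsf K_0)\mathsf U_0$. We claim that there are a symmetric $H$ and a function $\omega$ on $\Omega$ such that
$$\xi=\mathsf K_0H+\omega,\qquad\|H\|_\infty\le C_1\Delta B^{2k-1},\qquad\|\omega\|_\infty\le C_1\Delta B^{-2},\tag{6}$$
where $C_1$ depends only on $k$.

The functions $\mathsf K_0H+\omega$ that obey these constraints form a compact convex set $\mathcal C\subset\mathbb R^\Omega$. Given $f\in\mathbb R^\Omega$, put
$$g(w,v)=\sum_yf(w,y)\,Q_{z(w,v)}(y).$$
This is a polynomial of degree at most $k$ in $v$, and $\|g\|_S\le(2L+1)\|f\|_1$. Define $E$ and $\mathcal M$ as in Lemma 3.

For symmetric $H$, we have $\langle\mathsf K_0H,f\rangle=\frac12\sum_SHE$. Choosing $H$ proportional to the sign of $E$, and $\omega$ proportional to the sign of $f$, gives
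$$\max_{\phi\in\mathcal C}\langle\phi,f\rangle=C_1\Delta\Big(\tfrac12B^{2k-1}\|E\|_S+B^{-2}\|f\|_1\Big)\ge\frac{C_1\Delta\mathcal M}{2L+1}.$$
On the other hand, Lemma 3 gives
$$\langle\xi,f\rangle=\frac{1-q}{|S_0|}\sum_{(w,v)\in S_0}\big[g(w,v+4L\Delta)-g(w,v)\big]\le C\Delta\mathcal M .$$
For large $C_1$, no linear functional strictly separates $\xi$ from $\mathcal C$. Hence $\xi\in\mathcal C$, which proves (6).

**Step 2: normalization.** Pair (6) with $f=1$ and with $f=y_1$. We have $\langle\xi,1\rangle=0$ and $\langle\xi,y_1\rangle=(1-q)\Delta$. Since $\|\omega\|_1\le C\Delta/B$ and $q\le1/B$,
$$\Big|\sum_SH\Big|\le\frac{C\Delta}B,\qquad\Big|\sum_SHz-\Delta\Big|\le\frac{C\Delta}B.$$
Moreover $\sum_Sz=0$, and both $|S|$ and $\sum_Sz^2$ are at least $cB$. We can therefore add a function $a_0+a_1z$ to $H$, with $|a_0|,|a_1|\le C\Delta B^{-2}$, so that
$$\sum_SH=0,\qquad\sum_SHz=\Delta .\tag{7}$$
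The new $H$ is still symmetric. Subtracting $\mathsf K_0(a_0+a_1z)$ from $\omega$ preserves (6), with a larger $C_1$ that still depends only on $k$.

**Step 3: the distribution.** By the definition of $B$, we have $\Delta B^{2k}\le4|S_0|c_\star q$. Choose $c_\star$ small enough that (6) implies $\|H\|_\infty\le q/(2|S|)$. Then $A_1=q\mathsf U-H$ has total mass $q$, and
$$\frac q{2|S|}\le A_1\le\frac{2q}{|S|}.\tag{8}$$
Thus $A=(1-q)\mathsf U_0+A_1$ is a symmetric probability distribution on $S$. Draw $(w,v)\sim A$ and set
$$Z=\frac{w+v}{4L},\qquad W=\frac w{2L}.$$
Given $(w,v)$, draw $Y\sim Q_{Z+\Delta}$.

Because $A$ is symmetric, $W-Z=(w-v)/(4L)$ is symmetric given $Z$. Every value of $Z$ has probability at least $1/(2|S_0|)$. Also $|W|\le1/2$ on $S_0$, and $|W|\le B$ on $S$. Therefore
$$\mathbb E[|W|^{1+p}\mid Z]\le\tfrac12+2|S_0|qB^{1+p}\le u_0 .$$
This proves property 1. By (7), $\mathbb EZ=-\Delta$, so $\mathbb EY_l=0$. The rest of property 2 holds by construction.

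**Step 4: the divergence.** The law of $(w,Y)$ is $\mathsf P=\mathsf K_\Delta A$. Compare it with $\mathsf P_0=\mathsf K_0\big((1-q)\mathsf U_0+q\mathsf U\big)$, which is invariant under $(w,y)\mapsto(-w,-y)$. By (6),
$$\mathsf P-\mathsf P_0=\omega+(\mathsf K_\Delta-\mathsf K_0)A_1 .$$
Using (8) and $q\le1/B$, we obtain
$$\|\mathsf P-\mathsf P_0\|_\infty\le C\Delta B^{-2}+C\Delta q/B\le C\Delta B^{-2}.$$
For each $|w|\le B$, the point $(w,-w)$ lies in $S$, and $Q_\Delta\ge4^{-k}$. So (8) gives $\mathsf P\ge cq/B$ everywhere on $\Omega$. Bounding the Kullback–Leibler divergence by the chi-squared divergence,
$$\kappa\le\sum_{(w,y)\in\Omega}\frac{\big(\mathsf P(w,y)-\mathsf P(-w,-y)\big)^2}{\mathsf P(-w,-y)}\le CB\cdot\frac{\Delta^2}{B^4}\cdot\frac Bq\le\frac{C\Delta^2}{u_0B^{1-p}}.$$
Substituting the value of $B$ proves property 3. ∎

### A.3 Proof of Theorem 1

Set
$$a=\sqrt{8\varepsilon},\qquad\Delta=\frac{2(1-\gamma^2)a}\gamma,\qquad J=\Big\lfloor\min\Big\{\frac{\rho^2}{32\varepsilon},\frac1{2\lambda}\Big\}\Big\rfloor,\qquad n=6(k+2)^2T^2 .$$
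For small $\varepsilon$, we have $J\ge\max\{1,d_\varepsilon/64\}$, and Lemma 2 applies with this $\Delta$. Let $\mathcal Z$ be the support of $Z$.

**Step 1: the reward processes.** We construct one process for each $\theta\in\{\pm1\}^J$. A state is
$$x=(j,s,y,z,i)\in[J]\times\{\pm1\}\times\{\pm1\}\times\mathcal Z\times[n].$$
Its feature vector is $\Phi(x)=(y,s\,\mathbf e_j)/\sqrt2\in\mathbb R^{1+J}$, where $\mathbf e_j$ is the $j$-th standard basis vector of $\mathbb R^J$. Write $\tau=s\theta_j$.

At $x$, draw $(W,Y)$ from its conditional law given $Z=z$. The reward is
$$R=\tfrac12(y-\gamma\tau W).$$
The $l$-th next state has $y'=\tau Y_l$. Its other coordinates are drawn independently of everything else, as follows.

- The pair $(j',s')$ equals $(j,s)$ with probability $\gamma$, and is otherwise drawn uniformly.
- The type $z'$ has the law of $Z$.
- The index $i'$ is uniform on $[n]$.

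By property 2 of Lemma 2, these samples follow model $k$.

**Step 2: checking the assumptions.** All transition probabilities are positive. Since $\mathbb EY_l=0$, the stationary distribution makes $(j,s,y,i)$ uniform and $z$ an independent copy of $Z$. After $t\ge2$ steps from any state, $(y,z,i)$ has its stationary law and is independent of $(j,s)$. The pair $(j,s)$ has been refreshed with probability $1-\gamma^t$. Hence the mixing condition holds with $m=1/\gamma$ and $\zeta=\gamma$.

The reward is symmetric about $r(x)=(y-\gamma\tau z)/2\in[-1,1]$. By convexity, $\mathbb E_x|R|^{1+p}\le(1+u_0)/2\le u_0$.

The value function is $\mathcal V(x)=y/2+a\tau$. Indeed, by the choice of $\Delta$,
$$r(x)+\gamma\mathcal P\mathcal V(x)=\frac{y-\gamma\tau z}2+\gamma\Big(\frac{\tau(z+\Delta)}2+\gamma a\tau\Big)=\frac y2+\tau\Big(\frac{\gamma\Delta}2+\gamma^2a\Big)=\mathcal V(x).$$
It is realized by $\Theta^\star=\sqrt2\,(1/2,a\theta)$, and $\|\Theta^\star\|_2^2=\frac12+2a^2J\le\rho^2$. Finally,
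$$\Lambda=\mathrm{diag}\Big(\frac12,\frac1{2J},\dots,\frac1{2J}\Big)\succeq\lambda I .$$

**Step 3: hiding the types.** Rename the pair $(z,i)$ as $\ell(z,i)$, where $\ell:\mathcal Z\times[n]\to[n|\mathcal Z|]$ is a uniformly random bijection. Every pair $(\theta,\ell)$ defines an admissible process. All these processes have the same state space and the same feature map.

Let $\mathbb P_\theta$ be the law of the data, averaged over $\ell$. Let $\mathbb P_\theta^\circ$ be the law of the *reduced data*, obtained by deleting the labels $\ell(z,i)$.

The data contain at most $(k+2)T$ state draws. Under Markovian sampling, $X'_{t,1}$ and $X_{t+1}$ count as one draw. The indices $i$ of these draws are iid uniform and independent of all other coordinates and rewards. By the choice of $n$, they are all distinct with probability at least $5/6$.

On that event, the labels form a uniformly random tuple of distinct values, independent of the reduced data. Therefore, for all $\theta,\theta'$,
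$$\|\mathbb P_\theta-\mathbb P_{\theta'}\|_{\mathsf{TV}}\le\|\mathbb P^\circ_\theta-\mathbb P^\circ_{\theta'}\|_{\mathsf{TV}}+\tfrac16.\tag{9}$$

**Step 4: testing one coordinate.** Condition on the reduced past and on the coordinates $(j,s,y)$ of $X_t$. The type of $X_t$ still has the law of $Z$, because it was drawn afresh and has not yet affected any reduced observation. The rest of the reduced sample is therefore equivalent to $\tau\cdot(W,Y)$, with $(W,Y)$ drawn from its marginal law, together with the independent moves of $(j,s)$.

The law of those moves does not depend on $\theta$. The coordinates $(j,s,y)$ of $X_t$ are either drawn uniformly or determined by the reduced past, so they contribute no divergence either.

Suppose that $\theta$ and $\theta'$ differ only in coordinate $j$. Sample $t$ contributes divergence $\kappa$ if the first coordinate of $X_t$ is $j$, and zero otherwise. Here we use that reflection exchanges the two laws in Lemma 2, so their divergence is $\kappa$ in both directions. By stationarity and the chain rule,
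$$\mathsf{KL}(\mathbb P^\circ_\theta\,\|\,\mathbb P^\circ_{\theta'})=T\kappa/J .$$
We have $\Delta\le C(1-\gamma)\sqrt\varepsilon/\gamma$ and $2+\nu_k\le3$, so Lemma 2 gives $J/(2\kappa)\ge c\gamma^3\mathfrak T_k(\varepsilon)$. For $T$ as in the theorem, the divergence is thus at most $1/2$. Pinsker's inequality and (9) yield
$$\|\mathbb P_\theta-\mathbb P_{\theta'}\|_{\mathsf{TV}}\le\tfrac12+\tfrac16=\tfrac23 .$$

Under the uniform prior on $\theta$, every estimate of $\theta_j$ is therefore wrong with probability at least $1/6$. Index the coordinates of $\hat\Theta$ by $0,\dots,J$, with $\mathrm{sign}(0)=1$. Then
$$\|f_{\hat\Theta}-\mathcal V\|_\mu^2\ge\frac1{2J}\sum_{j=1}^J\big(\hat\Theta_j-\sqrt2a\theta_j\big)^2\ge\frac{a^2}J\sum_{j=1}^J\mathbb 1\{\mathrm{sign}(\hat\Theta_j)\ne\theta_j\}.$$
The risk averaged over $(\theta,\ell)$ is at least $a^2/6>\varepsilon$. Hence some pair $(\theta,\ell)$ has risk greater than $\varepsilon$. ∎

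## B Proofs for the Upper Bounds

**Lemma 4 (Drift).** *Suppose Assumptions 1 and 2a hold, and let $\varepsilon\le1$. Suppose that, for all $x$ and all $\Theta\in B_2(0,\rho)$,*
$$|\mathbb E_x\Gamma_t(\Theta)-\mathcal B_\Theta(x)|\le\frac{1-\gamma}{16}\big(|\mathcal B_\Theta(x)|+\sqrt\varepsilon\big),\qquad\mathbb E_x\|\Gamma_t(\Theta)\Phi(x)\|_2^2\le\sigma^2.\tag{10}$$
*Run (1) and return $\bar\Theta(T)=\sum_{t=1}^Tw_t\Theta(t)$, with the following choices.*

- *If $\rho^2/\varepsilon\le1/\lambda$, take $\eta_t=\frac{(1-\gamma)\varepsilon}{4\sigma^2}$ and $w_t=\frac1T$.*
- *Otherwise, take $\eta_t=\frac4{(1-\gamma)\lambda(t+1)}$ and $w_t=\frac{2t}{T(T+1)}$.*

*Then $\mathbb E\|f_{\bar\Theta(T)}-\mathcal V\|_\mu^2\le\varepsilon$ whenever*
$$T\ge\frac{32\,d_\varepsilon\,\sigma^2}{(1-\gamma)^2\varepsilon}.$$
*The same conclusion holds under Assumption 2b if $\sigma^2\ge\log^3(1/\varepsilon)$ and $\varepsilon$ is sufficiently small.*

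*Proof.* Let $e_\Theta=f_\Theta-\mathcal V$, so that $\mathcal B_\Theta=(\gamma\mathcal P-I)e_\Theta$. Jensen's inequality and stationarity give $\|\mathcal Pe\|_\mu\le\|e\|_\mu$. Hence
$$\langle\mathcal B_\Theta,e_\Theta\rangle_\mu\le-(1-\gamma)\|e_\Theta\|_\mu^2,\qquad\|\mathcal B_\Theta\|_\mu\le2\|e_\Theta\|_\mu .$$
By (10), $\mathbb E_x[\Gamma_t(\Theta)]\,e_\Theta(x)$ is at most
$$F(\Theta,x)=\mathcal B_\Theta(x)e_\Theta(x)+\tfrac{1-\gamma}{16}\big(|\mathcal B_\Theta(x)|+\sqrt\varepsilon\big)|e_\Theta(x)|.$$
By the Cauchy–Schwarz and Young inequalities, its $\mu$-average satisfies
$$\bar F(\Theta)\le(1-\gamma)\big(-\tfrac34\|e_\Theta\|_\mu^2+\tfrac\varepsilon{32}\big).$$

Put $\mathcal L_t=\mathbb E\|\Theta(t)-\Theta^\star\|_2^2$ and $\mathcal E_t=\mathbb E\|e_{\Theta(t)}\|_\mu^2$. Also put $\chi_t=\mathbb E[F(\Theta(t),X_t)-\bar F(\Theta(t))]$. Expanding the square in (1) and using that $\Pi$ is nonexpansive, we get
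$$\tfrac32\mathcal E_t\le\frac{\mathcal L_t-\mathcal L_{t+1}}{(1-\gamma)\eta_t}+\frac\varepsilon{16}+\frac{\eta_t\sigma^2+2\chi_t}{1-\gamma}.\tag{11}$$

Under iid sampling, $\chi_t=0$. Under Markovian sampling, let $t_0$ be the smallest positive integer with $m\zeta^{t_0}\le\varepsilon^2$, so that $t_0=\mathcal O(\log(1/\varepsilon))$. On $B_2(0,\rho)$, the function $F$ is bounded by $C\rho^2$ and is $C\rho$-Lipschitz in $\Theta$.

For $t>2t_0$, we have $\eta_{t-t_0}\le2\eta_t$, and so $\mathbb E\|\Theta(t)-\Theta(t-t_0)\|_2\le2t_0\eta_t\sigma$. Given $\Theta(t-t_0)$ and $X_{t-t_0}$, the law of $X_t$ is within $\varepsilon^2$ of $\mu$ in total variation. Thus, for all $t$,
$$\chi_t\le C\rho t_0\eta_t\sigma+C\rho^2\varepsilon^2+C\rho^2\mathbb 1\{t\le2t_0\}.$$
We have $t_0=o(\sigma)$ as $\varepsilon\to0$, and $w_t\le2/T\le\varepsilon/\sigma^2$. For small $\varepsilon$, it follows that
$$\sum_tw_t\frac{2\chi_t}{1-\gamma}\le\sum_tw_t\frac{\eta_t\sigma^2}{1-\gamma}+\frac\varepsilon{16}.\tag{12}$$
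This inequality is trivially true under iid sampling.

For the constant step-size, average (11), and use (12) and $\mathcal L_1\le\rho^2$. This gives
$$\sum_tw_t\mathcal E_t\le\frac{4\rho^2\sigma^2}{(1-\gamma)^2\varepsilon T}+\frac\varepsilon8+\frac\varepsilon2\le\varepsilon .$$

For the decreasing step-size, subtract $\mathcal E_t/2\ge\lambda\mathcal L_t/2$ from (11). The first term on the right becomes $\frac\lambda4\big[(t-1)\mathcal L_t-(t+1)\mathcal L_{t+1}\big]$. After multiplication by $t$, these terms telescope to a nonpositive number. Hence
$$\sum_tw_t\mathcal E_t\le\frac\varepsilon8+\frac{16\sigma^2}{(1-\gamma)^2\lambda T}\le\varepsilon .$$
In both cases, Jensen's inequality completes the proof. ∎

**Proof of Theorem 2.** With sufficiently large constants, choose
$$b=C\Big(\frac{u_0}{(1-\gamma)\sqrt\varepsilon}\Big)^{\frac1{2k+1+p}},\qquad\sigma^2=Cu_0b^{1-p}.$$
The additive bias $Cq_bb^{-2k}$ in Lemma 1 is then at most $(1-\gamma)\sqrt\varepsilon/16$. The radius $b$ grows polynomially in $1/\varepsilon$. For small $\varepsilon$, we therefore have
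$$b\ge8\rho,\qquad Cq_b\le\frac{1-\gamma}{16},\qquad u_0b^{1-p}\ge\max\{\rho^2,\log^3(1/\varepsilon)\}.$$
So (10) holds and Lemma 4 applies under either sampling scheme. Its sample requirement is at most $C\mathfrak T_k(\varepsilon)$. ∎

**Proof of Theorem 3.** **(a)** Repeat the preceding proof for update (2), with
$$b=C\Big(\frac{\rho^3u_0}{(1-\gamma)\sqrt\varepsilon}\Big)^{\frac1{3+p}}.$$

**(b)** If $\gamma=0$, the variable $M$ in the proof of Lemma 1 equals $\mathcal B_\Theta(x)$ deterministically. By (4), the bias satisfies
$$|\varphi(M)-M|\le Cq_b|\mathcal B_\Theta(x)|.$$
Hence (10) holds with $b$ and $\sigma$ independent of $\varepsilon$, and Lemma 4 gives the claim.

**(c)** Let $\tilde R_t$ be the second reward, and use
$$\Gamma_t=\Big(\frac{R_t+\tilde R_t}2+D_{t,1}\Big)\mathbb 1\{|R_t-\tilde R_t|\le b\}.$$
Negating both reward noises preserves their joint law and the indicator. Therefore
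$$\mathbb E_x\Gamma_t=\mathbb P\big(|R_t-\tilde R_t|\le b\mid X_t=x\big)\,\mathcal B_\Theta(x),$$
and the probability is at least $1-8q_b$.

Moreover, $|\Gamma_t|\le\min\{|R_t|,|\tilde R_t|\}+b/2+2\rho$. The minimum exceeds $s$ with conditional probability at most $u_0^2s^{-2-2p}$, so its second moment is bounded in terms of $u_0$ and $p$. Again (10) holds with $b$ and $\sigma$ independent of $\varepsilon$, and Lemma 4 applies. ∎

## C Proofs for Natural Actor-Critic

**Proof of Theorem 4.** We use the standard actor analysis [1, 24]. Projection ensures that $|\hat Q_i|\le\rho$. At each state, Hoeffding's lemma gives
$$\mathsf{KL}(\pi^\star\|\pi_{i+1})-\mathsf{KL}(\pi^\star\|\pi_i)\le-\alpha\langle\pi^\star-\pi_i,\hat Q_i\rangle+\alpha^2\rho^2/2 .$$
Summing over $i$ and using $\mathsf{KL}(\pi^\star\|\pi_1)\le\log|\mathbb A|$, we obtain
$$\sum_{i=1}^K\langle\pi^\star-\pi_i,\hat Q_i\rangle\le\tfrac32\rho\sqrt{K\log|\mathbb A|}.$$
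The performance difference lemma [23] states that
$$(1-\gamma)(\mathcal V^{\pi^\star}-\mathcal V^{\pi_i})=\mathbb E_{s\sim\mathsf d^\star}\big\langle\pi^\star(\cdot|s)-\pi_i(\cdot|s),\mathcal Q^{\pi_i}(s,\cdot)\big\rangle .$$

Summing the concentrability condition over actions gives $\mathsf d^\star(s)\le C_{\mathsf{conc}}\,\mu^{\pi_i}(s)$. Since $\mu^{\pi_i}(s,a)=\mu^{\pi_i}(s)\pi_i(a|s)$, both $\mathsf d^\star\otimes\pi^\star$ and $\mathsf d^\star\otimes\pi_i$ are at most $C_{\mathsf{conc}}\,\mu^{\pi_i}$.

Suppose each critic has conditional expected squared error at most $\varepsilon'$. The Cauchy–Schwarz inequality then yields
$$\frac{1-\gamma}K\sum_{i=1}^K\mathbb E[\mathcal V^{\pi^\star}-\mathcal V^{\pi_i}]\le\frac32\rho\sqrt{\frac{\log|\mathbb A|}K}+2\sqrt{C_{\mathsf{conc}}\,\varepsilon'} .$$
It suffices to take $K$ of order $\varepsilon^{-2}$ and $\varepsilon'$ of order $\varepsilon^2$. By Theorem 3a with $\lambda=0$, each critic then needs $T=\mathcal O(\varepsilon^{-4-\nu_1})$ samples. Hence $KT=\mathcal O(\varepsilon^{-6-\nu_1})$. ∎
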